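# Riemannian Heat Potential Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian convex potential maps build flows from a minimum of squared distances. They are trained with a smoothed minimum that has no guarantee of giving a diffeomorphism. We obtain such a guarantee by smoothing with the heat kernel. On every compact normal homogeneous space, including spheres, flat tori, Grassmannians and compact Lie groups with bi-invariant metrics, we prove that $-t\log u_t$ is $c$-concave for every positive heat solution $u$ and every $t>0$, and that $x\mapsto\exp_x(t\nabla\log u_t)$ is an optimal transport diffeomorphism. On these spaces this is a global form of Hamilton's matrix Harnack inequality, with a curvature correction that is sharp as $t\to0$. On an arbitrary compact manifold, the same conclusions hold for small $t$ after damping the potential by any factor below a geometric constant $\Lambda\in(0,1]$. No smoothing method can exceed this constant. Stacks of the resulting blocks are universal in total variation between absolutely continuous measures, and one block suffices exactly when $\Lambda=1$.

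## 1. Introduction

An optimal transport map on a compact manifold has the form $\exp_x(-\nabla\phi)$, where $\phi$ is $c$-concave for $c=d^2/2$. To use such maps as normalizing flows, one wants a family of potentials that is given by a formula, produces an optimal diffeomorphism for all values of its learned parameters, and approximates every density.

Cohen, Amos and Lipman (2021) proved that the potentials $\min_i(c(x,y_i)+\alpha_i)$ approximate every $c$-concave function. The associated Riemannian convex potential maps (RCPMs) take finitely many values, so training uses a soft minimum. They asked whether this preserves $c$-concavity, with the aim of obtaining a diffeomorphism. There is a second obstacle. The function $c(\cdot,y_i)$ has a concave corner at every point joined to $y_i$ by two minimizing geodesics. The soft minimum gives positive weight to every site, so these corners survive.

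We keep the soft minimum and replace $c$ by $c_t=-t\log p_t$, where $p_t$ is the heat kernel of $\frac12\Delta$. This gives the *discrete heat potential*
$$\phi(x)=-t\log\sum_{i=1}^m e^{-\alpha_i/t}\,p_t(x,y_i).\tag{1}$$
It is smooth and tends to the RCPM potential as $t\to0$. We ask whether it is $c$-concave for the *original* cost $d^2/2$.

- On compact normal homogeneous spaces it is, at every temperature $t$, and its map is a diffeomorphism (Theorem 1). This sharpens the Li–Yau–Hamilton inequalities, already on the round sphere (Corollary 1).
- On any compact manifold, we find the exact threshold $\Lambda$ for the factors $\lambda$ such that $\lambda\phi$ has these properties at all small temperatures (Theorem 2).
- Between absolutely continuous measures, heat potentials approximate optimal potentials to second order almost everywhere (Theorem 3). This gives universality for densities, with one block if and only if $\Lambda=1$ (Theorem 4).
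- On an $n$-dimensional compact normal homogeneous space, a concave maximization over the offsets fits a block from the uniform measure to any finitely supported target, with Wasserstein error at most $3\sqrt{nt}$ (Theorem 5).

## 2. Related Work

**Potential flows.** Huang et al. (2021) construct universal flows from convex potentials on $\mathbb R^n$. Sei (2013) and Rezende et al. (2020) give exponential-map flows on spheres. Rezende and Racanière (2021) and Micheli et al. (2026) enforce $c$-concavity on general manifolds by taking the $c$-transform of a network. This requires a global minimization at each evaluation, and a $c$-transform need not be differentiable. The universality theorems of Cohen et al. and Micheli et al. concern convergence of maps, which does not imply convergence of densities.

**Harnack inequalities.** Hamilton (1993) proved $\nabla^2\log u_t\ge-\mathrm{Id}/t$ under nonnegative sectional curvature and parallel Ricci curvature. Its trace is the inequality of Li and Yau (1986). Bakry, Bolley and Gentil (2017) improve the trace inequality using Ricci bounds. Qin and Zhang (2024) refine the matrix estimate on general compact manifolds. On $\mathbb R^n$, Hamilton's inequality says that a sum of log-convex functions is log-convex (Helmensdorfer and Topping, 2013). We carry out that argument on path space.

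**Quotients of Hilbert space.** A compact Lie group is the base of a Riemannian submersion from a Hilbert space of paths (Terng and Thorbergsson, 1995). Lebedeva, Petrunin and Zolotov (2019) used this structure to prove the Ma–Trudinger–Wang (MTW) condition for its biquotients. We combine the same submersion with the quasi-invariance of Brownian motion on the group (Albeverio and Høegh-Krohn, 1978).

**Regularity of optimal transport.** For smooth costs, Loeper (2009) related the weak MTW condition to a maximum principle and to the density of $C^1$ potentials. Our obstruction in Theorem 2 follows his argument. On manifolds, the maximum principle was derived from weak MTW and convex injectivity domains by Figalli, Rifford and Villani (2011), and from weak MTW alone by OpenAI (2026). The latter also plays transverse concavity against radial monotonicity, as we do in proving Theorem 2. Our proofs do not depend on these two papers.

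## 3. Background

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$ and diameter $|M|$. An absolutely continuous measure and its density share a symbol.

### 3.1. Supports and $c$-concavity

Let $V_x=\{v\in T_xM: d(x,\exp_xv)=|v|\}$ and $I_x=\bigcup_{0\le r<1}rV_x$. The set $\{(x,v):v\in I_x\}$ is open. For $v\in I_x$, the cost is smooth near $(x,\exp_xv)$, its $x$-gradient there is $-v$, and its mixed Hessian is invertible. We write $A_x(v)$ for its Hessian in $x$. The index lemma gives
$$s\mapsto A_x(sv)/s\ \text{ is strictly decreasing on }(0,1),\qquad v\in V_x.\tag{2}$$
Indeed, its value on $(\xi,\xi)$ is the least index form of a field on $[0,s]$ going from $\xi$ to $0$. For $\xi\ne0$, the extension of the minimizer by zero is not a Jacobi field.

For $v\in T_xM$, put
$$\ell_{x,v}(z)=c(z,\exp_xv)-\tfrac12|v|^2.$$
Semiconcavity of $c$ gives a constant $K>0$ with
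$$\ell_{x,v}(\exp_x\zeta)\le-\langle v,\zeta\rangle+K|\zeta|^2,\qquad v,\zeta\in V_x.\tag{3}$$
The triangle inequality gives $d(z,\exp_xv)^2\le d(z,\exp_xsv)^2/s+(1-s)|v|^2$, and hence
$$s\,\ell_{x,v}\le\ell_{x,sv},\qquad 0\le s\le1.\tag{4}$$

We say that $v$ *supports* $f$ at $x$ if $f-f(x)\le\ell_{x,v}$ on $M$. Evaluating at $x$ forces $v\in V_x$. By (3), $v=-\nabla f(x)$ if $f$ is differentiable at $x$.

A function $f$ is $c$-concave if $f=\inf_y(c(\cdot,y)-f^c(y))$, where $f^c(y)=\inf_x(c(x,y)-f(x))$. This holds exactly when $f$ has a support at every point. Supports pass to uniform limits. By (4), multiplication by $s\in[0,1]$ preserves $c$-concavity.

### 3.2. Optimal maps and flows

Write $S_f(x)=\exp_x(-\nabla f(x))$. When $v=-\nabla f(x)\in I_x$, its Jacobian is
$$J_f(x)=|\det d(\exp_x)_v|\,\det\big(A_x(v)-\nabla^2f(x)\big).\tag{5}$$

If $\mu$ is absolutely continuous, the optimal map from $\mu$ to any $\nu$ is unique and equals $S_\phi$ for a $c$-concave $\phi$. Conversely, every such map is optimal onto its image measure. All $c$-concave functions are $|M|$-Lipschitz (McCann, 2001).

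We also use three results of Cordero-Erausquin, McCann and Schmuckenschläger (2001).

- A $c$-concave $\phi$ has a second-order expansion almost everywhere, and $-\nabla\phi(x)\in I_x$ at these points.
- If $\mu$ and $\nu=(S_\phi)_\#\mu$ are absolutely continuous, then
$$\mu=\nu(S_\phi)\,J_\phi\qquad\mu\text{-a.e.}\tag{6}$$
- In that case $(S_{s\phi})_\#\mu$ is absolutely continuous for all $s\in[0,1]$.

**Definition 1.** A *flow potential* is a function $f\in C^\infty(M)$ such that $(1+\delta)f$ is $c$-concave for some $\delta>0$.

**Lemma 1.** *A smooth $f$ is a flow potential if and only if, at every $x$,*
$$-\nabla f(x)\in I_x\quad\text{and}\quad\nabla^2f(x)<A_x(-\nabla f(x)).\tag{7}$$
*In that case $S_{sf}$ is a diffeomorphism for every $s\in[0,1]$.*

*Proof.* Let $(1+\delta)f$ be $c$-concave, $v=-\nabla f(x)$ and $r=1+\delta/2$. Then $rv\in I_x$ supports $rf$ at $x$. Hence $\nabla^2f\le A_x(rv)/r<A_x(v)$ by (2).

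Conversely, assume (7). By (2), it also holds for $sf$, $s\in[0,1]$. By (5), $S_{sf}$ is a local diffeomorphism, hence a covering. It is homotopic to the identity, so it has one sheet. The method of characteristics therefore gives a smooth solution of $\partial_sU+\frac12|\nabla U|^2=0$ on $[0,1]\times M$, namely
$$U(s,S_{sf}(x))=-f(x)+\tfrac s2|\nabla f(x)|^2.$$
Differentiating $U$ along a minimizing geodesic from $z$ to $y$ gives $U(1,y)-U(0,z)\le c(z,y)$. For $y=S_f(x)$, this says that $-\nabla f(x)$ supports $f$ at $x$. Condition (7) is open, so the same argument applies to $(1+\delta)f$ for small $\delta$. ∎

### 3.3. The heat kernel

We use the following facts as $t\to0$.

- **(H1)** $c_t\to c$ uniformly on $M\times M$ (Varadhan, 1967).
- **(H2)** On compact sets of pairs outside the cut locus, $p_t=(2\pi t)^{-n/2}e^{-c/t}a_t$ with $a_t\to a_0>0$ in $C^2$ (Ludewig, 2018, Theorem 1.1). In particular, $c_t\to c$ in $C^2$ there.
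- **(H3)** $|\nabla_xc_t|\le C$ and $|\nabla_x^2c_t|\le C/t$ on $M\times M$ (Stroock and Turetsky, 1998).

For a nonzero finite positive measure $\rho$, put $P_t\rho=\int p_t(\cdot,y)\,\rho(dy)$. Its *heat potential* is
$$\phi_{t,\rho}=-t\log P_t\rho.$$
Formula (1) is the case of finitely supported $\rho$. Taking expectations over $y$ with law proportional to $p_t(x,y)\rho(dy)$, we have
$$\nabla\phi_{t,\rho}=\mathbb E\,\nabla_xc_t,\qquad\nabla^2\phi_{t,\rho}=\mathbb E\,\nabla_x^2c_t-\tfrac1t\operatorname{Cov}(\nabla_xc_t).\tag{8}$$

## 4. Heat Potential Maps

### 4.1. Heat potentials on normal homogeneous spaces

We call $M$ *normal homogeneous* if $M=G/H$, where $G$ is a compact connected Lie group with a bi-invariant metric, $H$ is a closed subgroup, and $M$ has the quotient metric. Examples include all compact symmetric spaces, Stiefel manifolds with their canonical metrics, and products of these.

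**Theorem 1.** *Let $M$ be normal homogeneous, $t>0$ and $\delta=\frac15e^{-6|M|^2/t}$. For every $\rho$, the function $(1+\delta)\phi_{t,\rho}$ is $c$-concave. Hence*
$$x\mapsto\exp_x\big(t\nabla\log P_t\rho(x)\big)$$
*is a smooth diffeomorphism, and it is the optimal map from any absolutely continuous probability measure to its image.*

The proof lifts $P_t\rho$ to a space of paths in the Lie algebra. There it becomes a Gaussian times a Laplace transform, and the logarithm of a Laplace transform is convex.

*Proof.* Realize $G$ as a matrix group with Lie algebra $\mathfrak g$. For each $x$, the map $g\mapsto gx$ is a Riemannian submersion with totally geodesic fibers. Let $\bar\nabla u(x)\in\mathfrak g$ be the gradient of $g\mapsto u(gx)$ at the identity. It is the horizontal lift of $\nabla u(x)$, so
$$|\bar\nabla u|=|\nabla u|,\qquad e^{s\bar\nabla u(x)}x=\exp_x(s\nabla u(x)).\tag{9}$$
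Every $z\in M$ equals $e^{a}x$ for some $a\in\mathfrak g$ with $|a|=d(x,z)$.

The Laplacian of $M$ is the sum of squares of the Killing fields of an orthonormal basis of $\mathfrak g$. Let $W$ be a standard Brownian motion in $\mathfrak g$ and let $dB=(\circ dW)B$, $B_0=e$. Then $P_tf(x)=\mathbb Ef(B_tx)$. The law of $B_t$ is invariant under conjugation, because $\mathrm{Ad}$ acts orthogonally.

First assume that $\rho$ has a smooth positive density $f$. Put $u=P_tf$ and $\phi=-t\log u$, and fix $x$.

**A convex lift.** For continuous $h:[0,t]\to\mathfrak g$, let $k=k^h$ solve $\dot k=hk$, $k_0=e$. Norms and inner products of paths are those of $L^2([0,t];\mathfrak g)$. We have
$$d(kB)=\big(h\,ds+\mathrm{Ad}(k)\circ dW\big)\,kB,$$
and $\int\mathrm{Ad}(k)\,dW$ is again a standard Brownian motion. Put $Z_h=\int_0^t\langle h,dW\rangle$. Conjugation invariance and the Cameron–Martin theorem give
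$$u(k_tx)=\mathbb Ef(B_tk_tx)=\mathbb Ef(k_tB_tx)=\mathbb E\big[f(B_tx)\,e^{Z_h-\|h\|^2/2}\big].$$
Thus
$$F(h):=\log u(k^h_tx)+\tfrac12\|h\|^2=\log\mathbb E\big[f(B_tx)e^{Z_h}\big]\tag{10}$$
is convex. Since $\frac{d}{dr}k_t^{rh}|_{r=0}=\int_0^th$, its derivative at $0$ is $h\mapsto\langle b,h\rangle$, where $b=\bar\nabla\log u(x)$ is viewed as a constant path.

**From convexity to supports.** Suppose that $F(h)-\frac\varepsilon2\|h\|^2$ is convex for some $\varepsilon\in[0,1)$, and put $\lambda=1/(1-\varepsilon)$. The tangent inequality at $0$ reads
$$\log u(k_t^hx)-\log u(x)\ge\langle b,h\rangle-\frac{\|h\|^2}{2\lambda}=\frac{\|\lambda b\|^2-\|h-\lambda b\|^2}{2\lambda}.\tag{11}$$
Let $v=-\lambda\nabla\phi(x)$. By (9), $y:=\exp_xv=e^{\lambda tb}x$ and $\|\lambda b\|^2=|v|^2/t$.

Given $z$, choose $a\in\mathfrak g$ with $e^ax=e^{-\lambda tb}z$ and $|a|=d(y,z)$. The path $k_s=e^{s\lambda b}e^{sa/t}$ satisfies $k_tx=z$. It corresponds to
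$$h_s=\lambda b+\mathrm{Ad}(e^{s\lambda b})\,a/t,\qquad\|h-\lambda b\|^2=d(y,z)^2/t.$$
Now (11) becomes $\lambda\phi(z)-\lambda\phi(x)\le\ell_{x,v}(z)$. So $v$ supports $\lambda\phi$ at $x$.

Taking $\varepsilon=0$ at every $x$ shows that $\phi$ is $c$-concave. Its oscillation is therefore at most $|M|^2/2$, and that of $\log u$ is at most $L=|M|^2/(2t)$.

**Uniform convexity.** Fix paths $h_0,h_1$ with $\|h_1\|=1$. Consider $Z=Z_{h_1}-\langle h_0,h_1\rangle$ under the probability measure with density proportional to $f(B_tx)e^{Z_{h_0}}$. By (10),
$$\psi(r):=\log\mathbb Ee^{rZ}=F(h_0+rh_1)-F(h_0)-r\langle h_0,h_1\rangle$$
satisfies $|\psi(r)-r^2/2|\le L$. The second derivative of $F$ at $h_0$ in direction $h_1$ is $\operatorname{Var}Z$.

Let $Y$ be the difference of two independent copies of $Z$. Then $\mathbb E\cosh(rY)=e^{\psi(r)+\psi(-r)}$ lies between $e^{r^2-2L}$ and $e^{r^2+2L}$. Take $r^2=2L+1\le e^{2L}$. The inequalities $\cosh q-1\le\frac q2\sinh q$ and $\sinh^2q\le\frac12\cosh2q$, with Cauchy–Schwarz, give
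$$(e-1)^2\le\frac{r^2}4\,\mathbb EY^2\;\mathbb E\sinh^2(rY)\le\frac{r^2}{4}\,e^{4r^2+2L}\operatorname{Var}Z\le\frac{e^{12L+4}}4\operatorname{Var}Z.$$
Since $4(e-1)^2e^{-4}>\frac15$, we obtain $\operatorname{Var}Z\ge\delta$. The previous step now applies with $\varepsilon=\delta$. Thus $\phi/(1-\delta)$ is $c$-concave, and so is $(1+\delta)\phi$.

For general $\rho$, apply this to $f=P_\eta\rho$ and let $\eta\to0$. The potentials converge uniformly, and $\delta$ does not depend on $\eta$. Lemma 1 finishes the proof. ∎

**Relation to Hamilton's inequality.** Every positive solution of $\partial_tu=\frac12\Delta u$ on $(0,\infty)\times M$ has the form $P_t\rho$, with $\rho$ a weak limit of $u_\eta$ as $\eta\to0$. Normal homogeneous spaces have nonnegative curvature, so $A_x(v)\le\mathrm{Id}$. Theorem 1 and Lemma 1 therefore give the following.

**Corollary 1.** *Let $u$ be a positive heat solution on a normal homogeneous $M$. Put $v=t\nabla\log u_t(x)$ and $y=\exp_xv$. Then $v\in I_x$, and for every $z\in M$,*
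$$u_t(z)\ge u_t(x)\,\exp\frac{d(x,y)^2-d(z,y)^2}{2t}.$$
*Moreover,*
$$\nabla^2\log u_t(x)>-\frac{A_x(v)}t\ge-\frac{\mathrm{Id}}t.\tag{12}$$

On the unit sphere this gives $\theta:=t|\nabla\log u_t|<\pi$, and
$$\nabla^2\log u_t(\xi,\xi)>-\frac{\theta\cot\theta}{t}\qquad\text{for unit }\xi\perp\nabla u_t.$$
The right side is positive once $\theta>\pi/2$, whereas Hamilton's bound is $-1/t$.

The term $A_x(v)$ cannot be lowered by a continuous function independent of $t$. Indeed, by (H2), a single heat kernel attains it as $t\to0$, for every $v\in I_x$.

### 4.2. Heat potentials on general manifolds

Theorem 1 does not hold on every manifold. The following damped form of Loeper's maximum principle measures the loss.

**Definition 2.** Let $\Lambda=\Lambda(M)$ be the supremum of the $\lambda\ge0$ such that
$$\lambda\min_i\ell_{x,v_i}\le\ell_{x,\lambda\bar v}\quad\text{on }M\tag{13}$$
for every $x$, every finite family $v_i\in V_x$, and every $\bar v$ in its convex hull.

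By (4) and continuity, (13) holds exactly for $\lambda\le\Lambda$. Evaluating it at $x$ gives
$$\Lambda\operatorname{conv}V_x\subset V_x.\tag{14}$$

**Theorem 2.** *For every compact $M$:*

1. *$0<\Lambda\le1$.*
2. *If $0<\lambda<\Lambda$, there is $t_0(\lambda)>0$ such that $\lambda\phi_{t,\rho}$ is a flow potential for all $t\le t_0(\lambda)$ and all $\rho$.*
3. *If $\lambda>\Lambda$, there is an RCPM potential $\phi=\min_i(c(\cdot,y_i)+\alpha_i)$ such that $\lambda\phi$ is not a uniform limit of differentiable $c$-concave functions.*

Part 3 applies to every smoothing of the minimum that converges uniformly, including (1). Heat smoothing thus reaches the best possible threshold on each manifold. Theorem 1 and part 3 show that $\Lambda=1$ on normal homogeneous spaces.

We first record an infinitesimal consequence of (13).

**Lemma 2.** *Let $0<\sigma<1$, and let $w$ be a random vector in $\sigma V_x$ such that $\langle w,\xi\rangle$ is almost surely constant. Then*
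$$\Lambda\,\mathbb EA_x(w)(\xi,\xi)\le A_x(\Lambda\,\mathbb Ew)(\xi,\xi).$$

*Proof.* By (14), $\Lambda\mathbb Ew\in\sigma V_x\subset I_x$. By Carathéodory's theorem, we may assume that $w$ takes finitely many values $w_i$, with weights $q_i$. If the values are affinely dependent, move the weights along a dependence until one vanishes, in a direction that does not decrease the left side. This preserves $\mathbb Ew$. So we may assume that the $w_i$ are affinely independent.

The functions $\ell_{x,w_i}$ are smooth near $x$, vanish at $x$, and have gradients $-w_i$ there. The set where they all agree is therefore a submanifold near $x$, and $\xi$ is tangent to it. By (13), the function
$$\Lambda\sum_iq_i\ell_{x,w_i}-\ell_{x,\Lambda\mathbb Ew}$$
is nonpositive on this submanifold. Its value and its full gradient vanish at $x$. Its Hessian on $(\xi,\xi)$ is therefore nonpositive. ∎

For $\Lambda=1$, the lemma makes $v\mapsto A_x(v)(\xi,\xi)$ concave in directions orthogonal to $\xi$. This is the weak MTW condition. Conversely, for $n\ge2$, OpenAI (2026) proves under weak MTW that the negative of every supergradient of a $c$-concave function is a support. Applied to $\min_i\ell_{x,v_i}$, this gives $\Lambda=1$.

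*Proof of Theorem 2.*

**Bounds on $\Lambda$.** Applying (13) at $x$ to one vector of length $|M|$ gives $\Lambda\le1$.

Choose $r>0$ so that each $c(\cdot,y)$ is smooth, with Hessian at least $\frac12\mathrm{Id}$, within distance $9r$ of $y$. For $|w|\le r$ and $\zeta\in V_x$, we claim that
$$\ell_{x,w}(\exp_x\zeta)\ge-\langle w,\zeta\rangle+\tfrac14|\zeta|^2.$$
For $|\zeta|\le8r$, this is Taylor's formula. For $|\zeta|\ge8r$, the left side is at least $\frac12|\zeta|^2-|\zeta||w|\ge\frac14|\zeta|^2+|\zeta||w|$. Together with an average of the inequalities (3), this proves (13) for $\lambda=\min\{1/(4K),\,r/|M|\}$.

**Moving away from the cut locus.** Let $0<\lambda<\Lambda$. Put $s=\lambda/\Lambda$ and fix $\sigma\in(s,1)$. Suppose that part 2 fails. By Lemma 1, there are $t_j\to0$, potentials $\phi_j=\phi_{t_j,\rho_j}$, and points $x_j\to x$ at which $\lambda\phi_j$ violates (7).

We split the kernel at an intermediate time, as in Molchanov (1975). The function $\sigma\phi_j$ is the heat potential at time $\tau_j=\sigma t_j$ of the measure with density $P_{(1-\sigma)t_j}\rho_j$. So (8) applies with cost $c_{\tau_j}(x_j,z)$. The law of $z$ is a mixture, over $y$, of the densities
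$$\frac{p_{\sigma t_j}(x_j,z)\,p_{(1-\sigma)t_j}(z,y)}{p_{t_j}(x_j,y)}=\exp\Big(-\frac{E(x_j,z,y)+o(1)}{t_j}\Big).$$
Here the error is uniform by (H1), and
$$E(x',z,y)=\frac{c(x',z)}\sigma+\frac{c(z,y)}{1-\sigma}-c(x',y)\ge0.$$
The function $E$ vanishes only when $(x',z)$ lies in the compact set $\Sigma=\{(x',\exp_{x'}w):w\in\sigma V_{x'}\}$, which avoids the cut locus. The probability that $(x_j,z)$ lies outside a fixed neighborhood of $\Sigma$ is thus exponentially small in $1/t_j$. By (H3), this event contributes $o(1)$ to the moments in (8).

Pass to a subsequence along which the law of $z$ converges. The limit is the law of $\exp_xw$ for a random $w\in\sigma V_x$. By (H2),
$$-\sigma\nabla\phi_j(x_j)\to\mathbb Ew,\qquad\mathbb E\nabla_x^2c_{\tau_j}\to\mathbb EA_x(w),\qquad\operatorname{Cov}(\nabla_xc_{\tau_j})\to\operatorname{Cov}(w).$$

**The contradiction.** By (14), $a=\Lambda\mathbb Ew/\sigma$ lies in $V_x$. The vectors $v_j=-\lambda\nabla\phi_j(x_j)$ tend to $sa\in I_x$. For large $j$, the first condition in (7) therefore holds, and the second must fail. Along a subsequence there are unit vectors $\xi_j\to\xi$ with
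$$A_{x_j}(v_j)(\xi_j,\xi_j)\le\frac\lambda\sigma\Big(\mathbb E\nabla_x^2c_{\tau_j}(\xi_j,\xi_j)-\frac1{\tau_j}\operatorname{Var}\langle\nabla_xc_{\tau_j},\xi_j\rangle\Big).$$
The variance must be $O(\tau_j)$, so $\langle w,\xi\rangle$ is almost surely constant. Dropping the variance, passing to the limit and applying Lemma 2 gives
$$\frac{A_x(sa)(\xi,\xi)}s\le\frac\Lambda\sigma\,\mathbb EA_x(w)(\xi,\xi)\le\frac{A_x(\sigma a)(\xi,\xi)}\sigma.$$
Since $s<\sigma$, this contradicts (2).

**Optimality of the threshold.** Let $\lambda>\Lambda$, and choose $x,v_i,\bar v$ violating (13). Put $\phi=\min_i\ell_{x,v_i}$. Suppose that differentiable $c$-concave functions $f_j$ tend uniformly to $\lambda\phi$.

Define $q$ near $x$ by $q(\exp_x\zeta)=-\lambda\langle\bar v,\zeta\rangle+(\lambda K+1)|\zeta|^2$. By (3), $\lambda\phi-q$ has a strict local maximum at $x$. So $f_j-q$ has local maxima at points $x_j\to x$, and $-\nabla f_j(x_j)\to\lambda\bar v$. These vectors support $f_j$ at $x_j$. Hence $\lambda\bar v$ supports $\lambda\phi$ at $x$. This is exactly (13), a contradiction. ∎

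### 4.3. Architecture

A *heat block* is the map $S_{\lambda\phi}$, where $\phi$ is given by (1). Its learned parameters are the sites $y_i$ and offsets $\alpha_i$. We require one of two conditions:

- $M$ is normal homogeneous, $0<\lambda\le1$ and $t>0$;
- $M$ is arbitrary, $0<\lambda<\Lambda$ and $t\le t_0(\lambda)$.

Neither condition involves the sites, their number or the offsets. Every heat block is a smooth optimal transport diffeomorphism, with Jacobian given by (5) and (8). A *stack* is a finite composition of heat blocks.

### 4.4. Universality

Convergence of densities requires control of second derivatives. The next result supplies it. As in the density theorem of Cohen et al., the offsets come from the dual potential.

**Theorem 3.** *Let $\mu,\nu$ be absolutely continuous probability measures on a compact $M$, with optimal map $T=S_\phi$. There are discrete heat potentials $\phi_j$, at temperatures $t_j\to0$, such that $\nabla\phi_j\to\nabla\phi$ and $\nabla^2\phi_j\to\nabla^2\phi$ $\mu$-almost everywhere.*

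*Proof.* Put $\rho_t=e^{\phi^c/t}\,\mathrm{vol}$ and $\phi_t=\phi_{t,\rho_t}$. For fixed $t$, weak approximation of $\rho_t$ by finitely supported measures approximates $\phi_t$ in $C^2$. It therefore suffices to treat $\phi_t$.

For $\mu$-almost every $x$, the following hold. The function $\phi$ has a second-order expansion at $x$. The point $y_0=T(x)$ is the unique minimizer of $c(x,\cdot)-\phi^c$, and it is not a cut point of $x$. The function $\phi^c$ has a second-order expansion at $y_0$, because $\nu$ is absolutely continuous. Fix such an $x$, and use normal coordinates at $x$ and $y_0$.

**The limiting Hessian.** The nonnegative function $c(x',y)-\phi(x')-\phi^c(y)$ vanishes at $(x,y_0)$. Its Hessian there is
$$\begin{pmatrix}A-\nabla^2\phi(x)&R\\R^\top&Q\end{pmatrix}\ge0,$$
where $A=A_x(-\nabla\phi(x))$ and $R$ is the mixed Hessian of $c$. Since $R$ is invertible, $Q>0$.

For each $x'$ the function vanishes at some $y$, and these points tend to $y_0$ as $x'\to x$. If the Schur complement were positive on a vector $\xi$, the Hessian would be positive definite on $\mathbb R\xi\times T_{y_0}M$, which excludes such zeros. Hence
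$$\nabla^2\phi(x)=A-RQ^{-1}R^\top.$$

**Laplace's method.** In (8), the law of $y$ is proportional to $p_t(x,y)e^{\phi^c(y)/t}\,dy$. By (H1), its mass outside any neighborhood of $y_0$ is exponentially small. By (H3), that part can be ignored.

On a small neighborhood, (H2) and dominated convergence show that $(y-y_0)/\sqrt t$ tends to $N(0,Q^{-1})$, together with its second moments. Also by (H2),
$$\nabla_xc_t(x,y)-\nabla_xc_t(x,y_0)=R(y-y_0)+o(|y-y_0|)\quad\text{as }(t,y)\to(0,y_0).$$
So (8) gives $\nabla\phi_t(x)\to\nabla\phi(x)$ and $\nabla^2\phi_t(x)\to A-RQ^{-1}R^\top$. ∎

**Theorem 4.** *Let $\mu,\nu$ be absolutely continuous probability measures on a compact $M$, with optimal map $T$.*

1. *If $\Lambda=1$, there are single heat blocks $S_j$ with $S_j\to T$ $\mu$-a.e. and $(S_j)_\#\mu\to\nu$ in total variation.*
2. *If $\Lambda=1$, $\int\mu\log\mu<\infty$, and $\nu$ is continuous and positive, these blocks can be chosen with $\mathrm{KL}((S_j)_\#\mu\,|\,\nu)\to0$.*
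3. *For any $M$, there are stacks $S_j$ with $S_j\to T$ in $\mu$-probability and $(S_j)_\#\mu\to\nu$ in total variation. Total variation convergence is also achieved at fixed depth, by $N=\lceil1/\Lambda\rceil$ blocks followed by the inverses of $N$ blocks.*
4. *If $\Lambda<1$, some smooth positive density is not a weak limit of images of the uniform measure under maps $S_f$ with $f$ differentiable and $c$-concave.*

Part 2 covers both training losses of Cohen et al. For reverse KL training, $\mu$ is the base measure. For maximum likelihood, $\mu$ is the data distribution and $\nu$ is the base.

*Proof.* Write $T=S_\phi$ and $J=J_\phi$.

**A criterion for total variation.** Suppose that maps $S_j$ and functions $J_j\ge0$ tend to $T$ and $J$ $\mu$-a.e., and that
$$\int_{\{\mu>0\}}h(S_j)J_j\le\int h\qquad\text{for all measurable }h\ge0.\tag{15}$$
Inequality (15) holds for diffeomorphisms. By (6), it also holds for optimal maps from $\mu$ to absolutely continuous measures, including $T$.

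The image under $S_j$ of the density $\min\{\mu,\nu(S_j)J_j\}$ lies below both $(S_j)_\#\mu$ and $\nu$. For continuous $h\ge0$, (15) and dominated convergence give
$$\liminf_j\int\min\{\mu,\nu(S_j)J_j\}\ge\int\min\{\mu,h(T)J\}-\|h-\nu\|_{1}\ge1-2\|h-\nu\|_{1}.$$
The last norm can be made arbitrarily small. Hence $(S_j)_\#\mu\to\nu$ in total variation.

**One block.** Take $\phi_j$ from Theorem 3 and $\lambda_k\uparrow1$. Choose $j_k\to\infty$ with $t_{j_k}\le t_0(\lambda_k)$. By (5), the blocks $S_{\lambda_k\phi_{j_k}}$ and their Jacobians tend to $T$ and $J$ $\mu$-a.e. The criterion proves part 1.

**Relative entropy.** Put
$$\mathcal K(f)=\int\mu\log\frac{\mu}{\nu(S_f)J_f}.$$
For a flow potential $f$, this equals $\mathrm{KL}((S_f)_\#\mu\,|\,\nu)$.

Fix $\frac12\le\lambda<\lambda'<\lambda''<1$. For large $j$, $\lambda''\phi_j$ is $c$-concave. With $v=-\nabla\phi_j(x)$, we then have $\lambda''v\in V_x$ and
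$$A_x(\lambda v)-\lambda\nabla^2\phi_j(x)\ge A_x(\lambda v)-\tfrac{\lambda}{\lambda'}A_x(\lambda'v).$$
By (2), (5) and compactness, $J_{\lambda\phi_j}$ has a positive lower bound independent of $j$. The logarithm in $\mathcal K(\lambda\phi_j)$ is thus at most $\log\mu+C$. The reverse Fatou lemma gives $\limsup_j\mathcal K(\lambda\phi_j)\le\mathcal K(\lambda\phi)$.

Next take $v=-\nabla\phi(x)$. By (2),
$$A_x(\lambda v)-\lambda\nabla^2\phi\ge\lambda\big(A_x(v)-\nabla^2\phi\big)\ge0.$$
Bishop's comparison theorem bounds $|\det d(\exp_x)_{\lambda v}|/|\det d(\exp_x)_v|$ below by a positive constant. So $J_{\lambda\phi}\ge J/C$, uniformly in $\lambda\in[\frac12,1]$. By (6), the logarithm in $\mathcal K(\lambda\phi)$ is bounded above and tends to $0$ $\mu$-a.e. as $\lambda\uparrow1$. Hence $\limsup_{\lambda\uparrow1}\mathcal K(\lambda\phi)\le0$. Taking $j_k$ large enough proves part 2.

**Stacks.** Fix $\lambda\in(0,\Lambda)$. Put
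$$s_k=1-(1-\lambda)^k,\qquad T_k=S_{s_k\phi},\qquad\mu_k=(T_k)_\#\mu.$$
Let $\phi^{(k)}$ be the optimal potential from $\mu_k$ to $\nu$, and let $U_k=S_{\lambda\phi^{(k)}}$. A displacement interpolation remains optimal on subintervals (Villani, 2009, Chapter 7). Thus $U_k\circ T_k=T_{k+1}$ $\mu$-a.e.

Theorems 2 and 3 and the criterion give heat blocks $S_{k,j}$ that tend to $U_k$ $\mu_k$-a.e., with $(S_{k,j})_\#\mu_k\to\mu_{k+1}$ in total variation. Let $C_{k,j}=S_{k-1,j}\circ\dots\circ S_{0,j}$. Push-forwards contract total variation, so $(C_{k,j})_\#\mu\to\mu_k$ by induction on $k$.

The same induction gives $C_{k,j}\to T_k$ in probability. Indeed, by the theorems of Egorov and Lusin, there is a compact set of $\mu_k$-measure above $1-\varepsilon$ on which $U_k$ is continuous and $S_{k,j}\to U_k$ uniformly. For large $j$, both $C_{k,j}(x)$ and $T_k(x)$ lie in it with probability above $1-3\varepsilon$.

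Finally $T_k\to T$ almost everywhere, and $\mu_k\to\nu$ by the criterion. A diagonal sequence proves the first claim of part 3.

For the second claim, take $\lambda=1-2^{-1/N}<\Lambda$, so that $s_N=\frac12$. Then $N$ blocks carry $\mu$ arbitrarily close to the midpoint of the interpolation, and $N$ other blocks do the same for $\nu$. Compose the first stack with the inverse of the second. Diffeomorphisms preserve total variation, so the claim follows.

**The obstruction.** Let $\Lambda<1$, let $\mu$ be uniform, and take $\phi$ from Theorem 2(3) with $\lambda=1$. Suppose that $(S_{f_j})_\#\mu\to(S_\phi)_\#\mu$ weakly, with $f_j$ differentiable and $c$-concave.

After subtracting constants and passing to a subsequence, $f_j$ tends uniformly to a $c$-concave $f$. Supports pass to the limit, so $\nabla f_j\to\nabla f$ almost everywhere. Uniqueness of the optimal map gives $S_f=S_\phi$ almost everywhere. These maps avoid the cut locus almost everywhere, so $\nabla f=\nabla\phi$ and $f-\phi$ is constant. This contradicts the choice of $\phi$.

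The weak closure of the attainable measures is therefore a proper closed set. Its complement contains a smooth positive density. ∎

## 5. On Implementing and Training Heat Blocks

### 5.1. Learning

On normal homogeneous spaces, a block can be fitted without computing Jacobians. The objective below is the semi-dual Schrödinger problem. In Euclidean space, the resulting map is the entropic map studied by Pooladian and Niles-Weed (2021). Our error estimate uses Föllmer's drift (see Lehec, 2013).

**Theorem 5.** *Let $M$ be normal homogeneous, $\mu$ the uniform probability measure, and $\nu=\sum_{i=1}^m\nu_i\delta_{y_i}$ a probability measure with all $\nu_i>0$. Fix $t>0$ and let $\phi_\alpha$ be given by (1). The concave function*
$$\alpha\mapsto\int\phi_\alpha\,d\mu-\sum_i\nu_i\alpha_i$$
*attains its maximum. At any maximizer, the optimal diffeomorphism $S=S_{\phi_\alpha}$ satisfies*
$$W_2(S_\#\mu,\nu)\le3\sqrt{nt}.$$

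*Proof.* The objective is unchanged by adding a constant to $\alpha$, and it is at most $C-\sum_i\nu_i(\alpha_i-\min\alpha)$. So it has a maximizer. Put $\rho=\sum_ie^{-\alpha_i/t}\delta_{y_i}$ and $u_r=P_r\rho$. Let $\kappa_x(dy)=p_t(x,y)\rho(dy)/u_t(x)$. The first-order condition is $\int\kappa_x\,\mu(dx)=\nu$.

**The drift varies little.** Fix $x$ and $s<t$. With $B$ and $W$ as in Theorem 1, put $X_r=B_rx$ and $b_r=\bar\nabla\log u_{t-r}(X_r)$ for $r\le s$. Change the probability measure by the density $u_{t-s}(X_s)/u_t(x)$. By Girsanov's theorem, $\widetilde W=W-\int b\,dr$ is a Brownian motion on $[0,s]$ under the new measure.

For any smooth heat solution $w$, the process $(w_{t-r}/u_{t-r})(X_r)$ is now a martingale. Killing fields commute with $\Delta$, so this applies to $w=\bar\nabla u$ and to $w=\Delta u$. Since $\Delta u/u=\Delta\log u+|\nabla\log u|^2$, we obtain
$$\mathbb E|b_r-b_0|^2=\mathbb E|b_r|^2-|b_0|^2=\Delta\log u_t(x)-\mathbb E\,\Delta\log u_{t-r}(X_r).$$
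By (12), this is at most $\Delta\log u_t(x)+n/(t-r)$. Its average over $x\sim\mu$ is therefore at most $n/(t-r)$.

**Separating drift and noise.** Solve $\dot k=bk$, $k_0=e$, and put $\widetilde B=k^{-1}B$. Then
$$d\widetilde B=(\mathrm{Ad}(k^{-1})\circ d\widetilde W)\widetilde B,$$
so $\widetilde B$ is a Brownian motion on $G$. Laplacian comparison gives $\mathbb E\,d(\widetilde B_sx,x)^2\le ns$. The path $r\mapsto e^{-rb_0}k_r$ has speed $|b_r-b_0|$. As $X_s=k_s\widetilde B_sx$,
$$d(X_s,e^{sb_0}x)\le d(\widetilde B_sx,x)+\int_0^s|b_r-b_0|\,dr.$$
With $x\sim\mu$, the $L^2$ norm of the right side is at most
$$\sqrt{ns}+\int_0^s\sqrt{\frac n{t-r}}\,dr\le3\sqrt{nt}.$$

Let $s\uparrow t$. By (9), $e^{sb_0}x\to S(x)$. Given $x$, the law of $X_s$ has density $p_s(x,\cdot)u_{t-s}/u_t(x)$, and it tends weakly to $\kappa_x$. Averaging over $x$ gives the bound. ∎

### 5.2. Discussion

**Evaluating the kernel.** On tori, spheres and compact groups, $p_t$ is given by theta functions, Gegenbauer series and character series, respectively. On a general manifold it must be computed numerically. Our guarantees concern the exact kernel. Since (7) is an open condition, a given block remains an optimal diffeomorphism under sufficiently small smooth $C^2$ errors in its potential. We report no experiments.

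**Diffusion models.** The map in Theorem 1 is the geodesic form of Tweedie's denoising formula. On a normal homogeneous space, every step $x\mapsto\exp_x(h\nabla\log u_t)$ with the exact score and $0\le h\le t$ is therefore an optimal diffeomorphism, for any data distribution.

**Limitations.** The threshold $t_0(\lambda)$ comes from a compactness argument and is not explicit. We do not decide whether $\lambda=\Lambda$ is allowed at positive temperature outside the normal homogeneous case. Theorem 4 gives no bound on the number of sites.

## 6. Conclusion

Replacing squared distances by logarithms of heat kernels turns the RCPM construction into a smooth normalizing flow whose blocks are exact optimal maps. On compact normal homogeneous spaces this works at every temperature, because heat solutions satisfy a Harnack inequality equivalent to $c$-concavity. On other compact manifolds it works at small temperature with any damping below $\Lambda$. The same constant decides whether a single smooth block can be universal.
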